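\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Sy}{\mathcal{S}}
\newcommand{\red}{\triangleright}
\newcommand{\call}{\rightsquigarrow}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cl}[1]{\lceil #1\rceil}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\bu}{{\bullet}}

\title{On the equivalence of expansion postponement and strong normalisation in CC and ECC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansion postponement says that every well-typed term can be typed by a derivation which reduces types but never expands them. It looks like an elementary fact about rearranging derivations, comparable to the existence of principal types. We determine its logical strength for the Calculus of Constructions $CC$, in the standard formulation, and for Luo's Extended Calculus of Constructions $ECC$, in a formulation where the derivation checks each reduced type. We prove the following:
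\begin{enumerate}
 \item In both calculi, expansion postponement is equivalent to strong normalisation, provably in Peano arithmetic.
 \item Hence it is true, but for $CC$ it is unprovable in higher-order arithmetic, and for $ECC$ it is unprovable in Zermelo set theory (these theories being consistent).
 \item No function definable on the Church numerals of the calculus bounds the growth of derivations when expansions are removed.
\end{enumerate}
The main step is a translation which turns the length of reductions into the height of derivations.
\end{abstract}

\section{Introduction}
\quad Some properties of a type system are proved by plain induction on derivations, and others seem to need a well-founded hierarchy of terms and types. It is not always clear on which side a property lies. The existence of principal types in $ECC$ was first derived from well-foundedness of the cumulativity relation \cite{Luo}. Ken, Natori, Tojo and Watanabe \cite{KNTW}, following unpublished work of Luo, showed that plain induction is enough. They move all uses of cumulativity to the end of a derivation. What remains is a derivation in a system $ECC^-$, whose conversion rule may both reduce and expand a type, and borrows from $ECC$ a derivation showing that the new type is well formed.

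The natural next step is to move the expansions to the end as well, so that principal types are derived by reduction alone, in a system that borrows nothing. For pure type systems this is called \emph{expansion postponement}. It was conjectured by Pollack \cite{Pollack}, who needed it for the completeness of a type checking algorithm (see also \cite{JMP}), and it is Problem 23 of the TLCA list \cite{TLCA}. Poll \cite{Poll} proved it for normalising pure type systems. Other work gives equivalent or sufficient conditions \cite{Song}, changes the abstraction rule \cite{Barthe}, or derives it from cut elimination \cite{GR} or from a conjectured well-founded order on derivations \cite{Thire}. As far as we know, it has not been determined whether normalisation can be avoided even for $CC$.

In this article we show that it cannot. For $CC$ and $ECC$, with the expansion-free systems of Definition \ref{defr}, we prove:
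\begin{enumerate}
 \item From a well-typed term $M$ one can compute a well-typed term $M^\sharp$ such that, if $M^\sharp$ has an expansion-free derivation of height $h$, then every reduction sequence from $M$ has at most $4^h$ steps (Theorem \ref{lower}).
 \item Strong normalisation implies expansion postponement (Theorem \ref{upper}). For $CC$ this is a case of Poll's theorem. We give a proof that also covers $\Sigma$-types and cumulativity.
\end{enumerate}
Both proofs are arithmetical, so the two properties are equivalent over Peano arithmetic $PA$ (Theorem \ref{main}). Thus postponing cumulativity in $ECC$ is elementary, while postponing expansion implies the consistency of Zermelo set theory (Corollary \ref{indep}). For $CC$, even the closure of the expansion-free system under reduction of subjects is unprovable in higher-order arithmetic (Corollary \ref{sr}).

\section{Acknowledgement}
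\quad Several tools are adapted from earlier work. Definition \ref{deftr} is a variant of the parametricity translation \cite{BJP}, and attaching extra data to types by a translation is an idea found in \cite{BPT}. Definition \ref{defsk} writes Krivine's machine \cite{Krivine} in continuation-passing style; continuations were used in \cite{Sorensen} to obtain strong normalisation from weak normalisation. Bounding reductions by the size of a head reduction tree is the method of \cite{Beckmann}. Marking subterms with their types, as in Section \ref{secup}, is due to Dowek, Huet and Werner \cite{DHW}.

\section{Proof of strong normalisation from expansion postponement}
\subsection{Preliminaries}
\quad We write $\equiv$ for syntactic identity, $\red$ for reduction in zero or more steps, and $\simeq$ for conversion. The redexes are $(\lambda x{:}A.M)N$ and $\pi_i\langle M_1,M_2\rangle_R$, and reduction may take place anywhere, including annotations. Throughout, $\Sy$ is $CC$ or $ECC$, and $Q$ is $\Pi$ or $\Sigma$.

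The sorts of $CC$ are $*$ and $\Box$, with the axiom $*:\Box$. It has no $\Sigma$-types, pairs or projections, and $\preceq$ means $\simeq$.

The sorts of $ECC$ are $*<Type_0<Type_1<\cdots$, where $*$ is $Prop$. Its axioms give each sort the next one as its type. We only consider terms in which the annotation $R$ of every pair begins with $\Sigma$. This class contains the well-typed terms and is closed under substitution and reduction. Cumulativity is the least relation $\preceq$ containing $\simeq$ such that $A\preceq B$ whenever $A$ and $B$ reduce respectively to
\begin{itemize}
 \item sorts $s$ and $s'$ with $s\leq s'$, or
 \item $\Pi x{:}A_1.A_2$ and $\Pi x{:}B_1.B_2$ with $A_1\simeq B_1$ and $A_2\preceq B_2$, or
 \item $\Sigma x{:}A_1.A_2$ and $\Sigma x{:}B_1.B_2$ with $A_1\preceq B_1$ and $A_2\preceq B_2$.
\end{itemize}

We present both calculi in the style of \cite{Barendregt}. For $ECC$ this gives the same judgements as \cite{Luo}. Besides the axioms in the empty context, the rules are:
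\begin{gather*}
(var)\ \frac{\Gamma\vdash A:s}{\Gamma,x{:}A\vdash x:A}\qquad
(weak)\ \frac{\Gamma\vdash M:B\quad\Gamma\vdash A:s}{\Gamma,x{:}A\vdash M:B}\\[4pt]
(Q)\ \frac{\Gamma\vdash A:s_1\quad\Gamma,x{:}A\vdash B:s_2}{\Gamma\vdash Qx{:}A.B:s_2}\qquad
(\lambda)\ \frac{\Gamma,x{:}A\vdash M:B\quad\Gamma\vdash\Pi x{:}A.B:s}{\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A.B}\\[4pt]
(app)\ \frac{\Gamma\vdash M:\Pi x{:}A.B\quad\Gamma\vdash N:A}{\Gamma\vdash MN:[N/x]B}\qquad
(\preceq)\ \frac{\Gamma\vdash M:A\quad\Gamma\vdash B:s}{\Gamma\vdash M:B}\ (A\preceq B)\\[4pt]
(pair)\ \frac{\Gamma\vdash M:A\quad\Gamma\vdash N:[M/x]B\quad\Gamma\vdash\Sigma x{:}A.B:s}{\Gamma\vdash\langle M,N\rangle_{\Sigma x:A.B}:\Sigma x{:}A.B}\\[4pt]
(\pi1)\ \frac{\Gamma\vdash M:\Sigma x{:}A.B}{\Gamma\vdash\pi_1M:A}\qquad
(\pi2)\ \frac{\Gamma\vdash M:\Sigma x{:}A.B}{\Gamma\vdash\pi_2M:[\pi_1M/x]B}
\end{gather*}
In $CC$, $(\Pi)$ allows all $s_1,s_2$. In $ECC$, $(\Pi)$ requires $s_2=*$ or $s_1=s_2$, and $(\Sigma)$ requires $s_1=s_2\neq *$. A \emph{$\Gamma$-type} is a term $A$ with $\Gamma\vdash A:s$ for some $s$.

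We freely use the following facts, whose proofs are elementary inductions \cite{Barendregt,Luo}: the Church--Rosser theorem, weakening, substitution, generation and subject reduction. The relation $\preceq$ is transitive and stable under substitution. The type of a term is a $\Gamma$-type or $\Box$. A declaration $x{:}A$ may be replaced by $x{:}A'$ for any type $A'\preceq A$ (\emph{narrowing}). A product of types is a type, and it has sort $*$ if its codomain does. In $CC$, types are unique up to $\simeq$. The terms of type $\Box$, called \emph{kinds}, have the form $\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.*$, and they never occur as arguments or as bodies of abstractions.

\begin{definition}\label{defr}
The \emph{reductive} systems, written $\vdash_r$, are the following.
\begin{enumerate}
\item $CC^r$ is $CC$ with $(\preceq)$ replaced by
\[(red)\ \frac{\Gamma\vdash_r M:A}{\Gamma\vdash_r M:B}\ (A\red B).\]
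\item $ECC^r$ is the system $ECC^-$ of \cite{KNTW} with its conversion rule replaced by
\[(red)\ \frac{\Gamma\vdash_r M:A\quad\Gamma\vdash_r B:s}{\Gamma\vdash_r M:B}\ (A\red B).\]
We recall its other rules. The empty context is valid, and $\Gamma,x{:}A$ is valid if $\Gamma\vdash_r A:s$. In a valid context all axioms and declarations are derivable. The rule $(Q)$ allows all $s_1,s_2$. It gives the sort $*$ if $Q=\Pi$ and $s_2=*$ (then its first premise is omitted), and $\max\{s_1,s_2,Type_0\}$ otherwise. The rule $(\lambda)$ has only its first premise, $(\pi1)$ and $(\pi2)$ are as above, and
\begin{gather*}
\frac{\Gamma\vdash_r M:\Pi x{:}A.B\quad\Gamma\vdash_r N:A'}{\Gamma\vdash_r MN:[N/x]B}\ (A'\preceq A),\\[4pt]
\frac{\Gamma\vdash_r M:A'\quad\Gamma\vdash_r N:B'\quad\Gamma,x{:}A\vdash_r B:s}{\Gamma\vdash_r\langle M,N\rangle_{\Sigma x:A.B}:\Sigma x{:}A.B}\ (A'\preceq A,\ B'\preceq[M/x]B).
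\end{gather*}
\end{enumerate}
\end{definition}

Each system has one premise which checks a type that the derivation has computed: the second premise of $(\lambda)$ in $CC^r$, and that of $(red)$ in $ECC^r$. Both are inherited from the usual presentations, and our lower bound depends on them. It says nothing about algorithms that omit both checks. In measuring height, a use of $(red)$ counts once, however long its reduction is.

\begin{lemma}\label{princ}
If $\Gamma\vdash_r M:A$, then $\Gamma\vdash M:A$, and $A\preceq B$ whenever $\Gamma\vdash M:B$.
\end{lemma}
\begin{proof}
For $CC$, use subject reduction and uniqueness of types. For $ECC$, induction turns an $ECC^r$-derivation into an $ECC^-$-derivation. Types derived in $ECC^-$ are principal by the elementary argument of \cite[Section 4]{KNTW}.
\end{proof}

\begin{definition}
$EP(\Sy)$ is the statement that $\Gamma\vdash M:A$ implies $\Gamma\vdash_r M:A'$ for some $A'\preceq A$. Let $\mu(M)\leq\infty$ be the supremum of the lengths of the reduction sequences from $M$. $SN(\Sy)$ is the statement that $\mu(M)<\infty$ for every well-typed $M$.
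\end{definition}

In $CC$ we may take $A'$ to be a reduct of $A$, by the Church--Rosser theorem. So $EP(CC)$ is exactly the property in \cite{TLCA}: one expansion, at the very end, suffices.

\subsection{Proofs}
\quad Normalisation is not used anywhere in this section.

\begin{theorem}\label{lower}
Let $\Sy$ be $CC$ or $ECC$. From a derivation of $\Gamma\vdash M:A$ one can compute a derivation of a judgement $\Delta\vdash M^\sharp:o$, where $o$ is a variable, with the following property. If $\Delta\vdash_r M^\sharp:T$ has a derivation of height $h$, for any $T$, then $\mu(M)\leq 4^h$.
\end{theorem}

The idea is to accompany each function $\varphi$ by a witness of type $\Pi a.D(\varphi\,a)$, for a fixed predicate $D$. If $\varphi$ is $\lambda a.X$, we choose a witness whose reductive types are reducts of $\Pi a.D(X)$. A reductive derivation cannot expand $X$ back to $\varphi\,a$. So when the witness is applied, the derivation has to carry out the call and type its result, which contains further calls.

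We first make this precise for programs whose calls are displayed explicitly. Then we compile every term into such a program.

\begin{definition}
$\Sy^\tau$ is $\Sy$ extended by a constant $o:*$ and by terms $\tau(C_1,\ldots,C_n)$, $n\geq1$, which have type $o$ when all $C_i$ do. There are no new redexes, and the elementary facts above remain valid. For $m\geq1$ and $1\leq i\leq n$, a \emph{call} is a step
\[(\lambda x_1{:}A_1\ldots\lambda x_m{:}A_m.\,\tau(C_1,\ldots,C_n))\,N_1\cdots N_m\ \call\ [N_1/x_1,\ldots,N_m/x_m]C_i.\]
\end{definition}

Calls preserve well-typedness. We translate $\Sy^\tau$ back to $\Sy$, in the context
\begin{align*}
\Gamma_0:={}& o:*,\quad v:o,\quad p:o\to *,\quad k:\Pi r{:}o.\,D(r),\\
& q:\Pi r{:}o.\,(o\to p\,r)\to o\to o.
\end{align*}
Here $D(X):=\Pi g{:}(o\to *).\,g\,X$. The five variables of $\Gamma_0$ are never used as bound variables. Put $\neg X:=X\to o$ and $G:=\lambda r{:}o.\,(o\to p\,r)$.

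\begin{definition}\label{deftr}
To each variable $x$ we assign three new variables $x^0,x^1,x^2$, and to each term $M$ three terms $M^0,M^1,M^2$. These lists are written $\vec x$ and $\vec M$. We write $\vec x::A$ for the three declarations
\[x^0:A^0,\quad x^1:A^1x^0,\quad x^2:A^1x^0.\]
The last two have the same type. This leaves $A^2$ free for a later purpose. Put
\[t_{(0)}:=\pi_1t,\quad t_{(1)}:=\pi_1\pi_2t,\quad t_{(2)}:=\pi_1\pi_2\pi_2t,\quad t_{(3)}:=\pi_2\pi_2\pi_2t,\]
and let $\sigma_t$ substitute $t_{(0)},t_{(1)},t_{(2)}$ for $\vec x$. Below, $i\in\{0,1,2\}$, $j\in\{1,2\}$, $P\equiv\Pi x{:}A.B$ and $R\equiv\Sigma x{:}A.B$.
\begin{gather*}
s^0:=s,\qquad s^1:=\lambda z{:}s.\,(z\to s),\qquad s^2:=\lambda z{:}s.\,o,\\
P^0:=\Pi\vec x::A.\,B^0,\qquad P^1:=\lambda z{:}P^0.\,\Pi\vec x::A.\,B^1(z\,\vec x),\\
P^2:=\lambda z{:}P^0.\,\neg\big(\Pi\vec x::A.\ \neg(A^2x^0)\to\neg(B^2(z\,\vec x))\big),\\
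(\lambda x{:}A.M)^i:=\lambda\vec x::A.\,M^i,\qquad (MN)^i:=M^i\,\vec N,\\[4pt]
R^0:=\Sigma\vec x::A.\,B^0,\qquad R^1:=\lambda z{:}R^0.\,(\sigma_zB^1)\,z_{(3)},\\
R^2:=\lambda z{:}R^0.\ \neg(A^2z_{(0)})\to\neg((\sigma_zB^2)\,z_{(3)})\to o,\\
(\langle M,N\rangle_R)^0:=\langle M^0,\langle M^1,\langle M^2,N^0\rangle\rangle\rangle,\qquad(\langle M,N\rangle_R)^j:=N^j,\\
(\pi_1M)^i:=(M^0)_{(i)},\qquad(\pi_2M)^0:=(M^0)_{(3)},\qquad(\pi_2M)^j:=M^j,\\[4pt]
o^0:=o,\qquad o^1:=\lambda r{:}o.\,D(r),\qquad o^2:=\lambda r{:}o.\,o.
\end{gather*}
The nested pairs are annotated by $R^0$ and its two tails, with $M^0$ and $M^1$ substituted as $(pair)$ requires. Finally, the \emph{probe} of $C$ is
\[\pr(C):=\lambda y{:}o.\,C^1\,G\,y,\]
and for $T\equiv\tau(C_1,\ldots,C_n)$ we put
\[T^0:=q\,C_1^0\,\pr(C_1)\,\big(\cdots(q\,C_n^0\,\pr(C_n)\,v)\cdots\big),\qquad T^j:=k\,T^0.\]
The context $\Gamma^\circ$ is obtained from $\Gamma$ by replacing each $x{:}A$ with $\vec x::A$.

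In $CC$ we translate only well-typed terms. For a kind $K$, the terms $K^j$ then occur only applied to an argument, and we read $K^jt$ as an abbreviation for the body of $K^j$ with $t$ in place of $z$. We also put $\Box^2t:=o$.
\end{definition}

\begin{lemma}\label{trans}
The translation has the following properties (in $CC$, for well-typed terms and well-typed substitutions).
\begin{enumerate}
\item $([N/x]M)^i\equiv[\vec N/\vec x]M^i$.
\item If $M\red N$, then $M^i\red N^i$.
\item If $A\preceq B$, then $A^0\preceq B^0$, and $A^1t\preceq B^1t$ and $A^2t\simeq B^2t$ for all $t$.
\item Let $\Gamma\vdash M:A$ in $\Sy^\tau$. If $A\not\equiv\Box$, then in $\Sy$
\[\Gamma_0,\Gamma^\circ\vdash M^0:A^0\quad\text{and}\quad\Gamma_0,\Gamma^\circ\vdash M^j:A^1M^0\quad(j=1,2).\]
If $A\equiv\Box$, then $M^0:\Box$, and $M^1z:\Box$ and $M^2z:*$ under $z:M^0$. For a derivation in $\Sy$, only the declaration $o:*$ of $\Gamma_0$ is needed.
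\end{enumerate}
\end{lemma}

\begin{proof}
(1): Induction on $M$.

(2): A $\beta$-step becomes three $\beta$-steps, by (1). Also $(\pi_1\langle M,N\rangle)^i\red M^i$ and $(\pi_2\langle M,N\rangle)^i\red N^i$. All clauses are compatible with $\red$.

(3): We use induction on the definition of $\preceq$. By (2) and the Church--Rosser theorem, the case $A\simeq B$ is settled, and we may replace $A$ and $B$ by reducts. For sorts $s\leq s'$ we have $t\to s\preceq t\to s'$, and $s^2t\simeq o\simeq s'^2t$. For products, all components of the two domains are convertible, and the induction hypothesis applies to the codomains with the argument $t\,\vec x$. For $\Sigma$-types, it applies to both components, and we use stability under $\sigma_t$.

(4): We use induction on the derivation. When $A$ is a sort $s\neq\Box$, the conclusion amounts to
\[M^0:s\quad\text{and}\quad M^1,M^2:M^0\to s.\tag{$\dagger$}\]
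For an axiom $s:s'$ and $z:s$, we have $z\to s:s'$ and $o:*$. This gives the claim in $CC$, and also in $ECC$, where $*\preceq s'$. For $o:*$, use $D(r):*$. In $(var)$ and $(weak)$, the induction hypothesis shows that $A^0$ and $A^1x^0$ have the sort of $A$. So $\vec x::A$ is a valid extension of the context.

Case $(\Pi)$: Three uses of the same rule give $P^0:s_2$. For $z:P^0$ we have $z\,\vec x:B^0$, so the body of $P^1$ also has sort $s_2$. The body of $P^2$ is the negation of a type, so it has sort $*$. In $ECC$ it therefore has sort $s_2$ too.

Case $(\Sigma)$: This is the same, since for $z:R^0$ we have $z_{(0)}:A^0$, $z_{(j)}:A^1z_{(0)}$ and $z_{(3)}:\sigma_zB^0$.

Case $(\lambda)$: Let $L\equiv\lambda x{:}A.M$. Then $L^0:P^0$ and $L^j:\Pi\vec x::A.\,B^1M^0$. The latter type is convertible to the type $P^1L^0$, since $L^0\vec x\red M^0$.

Case $(app)$: We have $M^0:\Pi\vec x::A.\,B^0$ and $M^j:\Pi\vec x::A.\,B^1(M^0\vec x)$. The terms $\vec N$ fit $\vec x::A$. Apply $(app)$ three times and use (1).

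Case $(pair)$: The nested pair $t$ has type $R^0$. By (1), $N^j$ has type $([\vec M/\vec x]B^1)N^0$, which is convertible to the type $R^1t$.

Cases $(\pi1)$, $(\pi2)$: The types of the $(M^0)_{(i)}$ were computed in the case $(\Sigma)$. Moreover $\sigma_{M^0}B^i\equiv([\pi_1M/x]B)^i$ by (1). Hence the type $R^1M^0$ of $M^j$ reduces to $([\pi_1M/x]B)^1(\pi_2M)^0$.

Case $(\preceq)$: By (3), $M^0:B^0$. Hence $B^1M^0$ is a type, and (3) gives $M^j:B^1M^0$.

Case $\tau$: We have $C_i^0:o$ and $C_i^1:D(C_i^0)$. So $C_i^1G:o\to p\,C_i^0$, and $\pr(C_i)$ has this type too. Thus $T^0:o$, and $k\,T^0:D(T^0)\simeq o^1T^0$.
\end{proof}

Call a context \emph{standard} if it declares $k$ as $\Gamma_0$ does, or does not declare $k$. If the last context of a reductive derivation is standard, then all its contexts are. The next lemma is where the absence of expansion is used.

\begin{lemma}\label{descent}
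Let $C$ be well typed in $\Sy^\tau$, and let $C\call C'$. Every reductive derivation, in a standard context, whose subject is a reduct of $\pr(C)$ has a proper subderivation whose subject is a reduct of $\pr(C')$.
\end{lemma}

\begin{proof}
Going upwards through the first premises of $(red)$ and $(weak)$, we always reach the rule for the outermost symbol of the subject. Consequently:
\begin{itemize}
\item a type derived for a variable is a reduct of its declared type;
\item a type derived for $\lambda x{:}A.M$ is a reduct of $\Pi x{:}A.B$, where a proper subderivation gives $M:B$;
\item a type derived for $MN$ is a reduct of $[N/x]B$, where a proper subderivation gives $M:\Pi x{:}A.B$, and another one has the subject $N$;
\item a derivation for $\Pi x{:}A.B$ has a proper subderivation for $B$.
\end{itemize}

Write $C\equiv(\lambda x_1{:}A_1\ldots\lambda x_m{:}A_m.T)N_1\cdots N_m$, where $T$ begins with $\tau$. Put $U:=[N_1/x_1,\ldots,N_m/x_m]T$, so that $C'$ is one of the arguments of $\tau$ in $U$. Let $\mathcal X$ be the set of reducts of $U^0$. Since $q$ is a variable, each member of $\mathcal X$ contains a reduct of $\pr(C')$ at a position reached through applications only. So it suffices to find a proper subderivation whose subject is in $\mathcal X$.

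Consider the terms
\[W\equiv(\lambda z_1{:}F_1\ldots\lambda z_l{:}F_l.\ k\,X)\,Y_1\cdots Y_l\]
with $l\geq0$ and $[Y_1/z_1,\ldots,Y_l/z_l]X\in\mathcal X$. By Lemma \ref{trans}(1), $C^1$ is such a term. They are closed under reduction, because a step either takes place inside some $F_i$, $X$ or $Y_i$, or contracts the head redex and lowers $l$. None of them is an abstraction, and $G$ is normal. Hence the given subject is $\lambda y{:}o.\,W\,G\,y$ for such a $W$.

The declared type of $k$ is normal, and the reducts of $D(X)$ are the terms $D(X')$ with $X\red X'$. By the observations above, any type derived for the head of $W$ has the form $\Pi z_1{:}F'_1\ldots\Pi z_l{:}F'_l.\,D(X')$ with $X\red X'$. Applying the arguments one at a time, we see that any type derived for $W$ is $D(X_1)$ with $X_1\in\mathcal X$.

The application rule therefore gives $W\,G$ a type $G\,X_1$ with $X_1\in\mathcal X$. This is not a product. Since $W\,G$ is then applied to $y$, the rule $(red)$ must bring this type to a product, necessarily $o\to p\,X_2$ with $X_2\in\mathcal X$.

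In $ECC^r$, the second premise of that use of $(red)$ has the subject $o\to p\,X_2$. So $X_2$ is the subject of a proper subderivation.

In $CC^r$, any type derived for $W\,G\,y$ is $p\,X_3$ with $X_3\in\mathcal X$. The second premise of $(\lambda)$ then has the subject $\Pi y{:}o.\,p\,X_3$. So $X_3$ is the subject of a proper subderivation.
\end{proof}

It remains to compile a term into a program whose calls explore all its reductions. The spare component $A^2$ will type the continuations. It depends only on the translation above, which respects conversion. The programs never occur in these types, so they need not respect conversion.

\begin{definition}\label{defsk}
A \emph{skeleton} is an untyped $\lambda$-term which may use $\tau$ and a constant $\bu$. An \emph{instance} of a skeleton is obtained by giving each $\lambda$ a domain and replacing each occurrence of $\bu$ by an arbitrary term; these may mention bound variables. For a term $M$ of $\Sy$ we define a skeleton $\ov M$, using a new variable $\ov x$ for each $x$:
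\begin{align*}
\ov s&:=\bu,\\
\ov{Qx{:}A.B}&:=\lambda c.\,\tau\big(\ov A\,\bu,\ ([\bu/\ov x]\ov B)\,\bu\big),\\
\ov{\lambda x{:}A.M}&:=\lambda c.\,\tau\big(\ov A\,\bu,\ ([\bu/\ov x]\ov M)\,\bu,\ c\,(\lambda\vec x\,\ov x\,d.\,\tau(\ov M\,d))\big),\\
\ov{MN}&:=\lambda c.\,\tau\big(\ov N\,\bu,\ \ov M\,(\lambda f.\,\tau(f\,\bu\,\bu\,\bu\,\ov N\,c))\big),\\
\ov{\langle M,N\rangle_R}&:=\lambda c.\,\tau\big(\ov R\,\bu,\ \ov M\,\bu,\ \ov N\,\bu,\ c\,\ov M\ \ov N\big),\\
\ov{\pi_iM}&:=\lambda c.\,\tau\big(\ov M\,(\lambda a_1a_2.\,\tau(a_i\,c))\big).
\end{align*}
Let $\cl M$ be $\ov M$ with $\bu$ substituted for all its free variables.
\end{definition}

By induction, $\ov{[N/x]M}\equiv[\ov N/\ov x]\ov M$. Calls are defined on skeletons as on terms. If $C\call C'$ for skeletons, then every instance of $C$ calls an instance of $C'$.

Now fix a derivation in $\Sy$. Let $\Theta$ be the context $e:\Pi X{:}s_0.X$. In $CC$ we take $s_0=*$. In $ECC$ we take $s_0$ so large that all types which the derivation declares or assigns have sort $s_0$. Over $\Theta$, a type $X$ of sort $s_0$ is inhabited by $e\,X$, and a kind of $CC$ is inhabited by a constant function with value $o$. We call these inhabitants \emph{dummies}. Let $\Gamma^+$ be obtained from $\Gamma$ by replacing each $x{:}A$ with
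\[\vec x::A,\quad\ov x:\neg(A^2x^0).\]

\begin{lemma}\label{real}
For each judgement $\Gamma\vdash M:A$ of the fixed derivation, some instance of $\ov M$ has type $\neg(A^2M^0)$ in the context $\Theta,\Gamma^+$ of $\Sy^\tau$.
\end{lemma}

\begin{proof}
By Lemma \ref{trans}(4), the contexts and types involved are well formed, and each type for which we need a dummy has one. We use induction on the derivation, writing $\ov M$ also for the instance given by the induction hypothesis.

Applying $\ov N$ to a dummy gives an instance of $\ov N\,\bu$ of type $o$. If $N$ lies under a binder $x$, substituting dummies successively for $\vec x$ and $\ov x$ gives an instance of $([\bu/\ov x]\ov N)\,\bu$ of type $o$. This supplies all arguments of $\tau$ that have these two forms. (For the domain $A$ in $(\lambda)$, use the subderivation for $A$ inside the second premise, and weakening.) In particular it settles $(Q)$. For axioms we take a dummy, and $(var)$ and $(weak)$ are immediate. In the following cases, $c$ is declared with the type whose negation is required.

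Case $(\lambda)$: Let $L\equiv\lambda x{:}A.M$. With the evident domains, $\lambda\vec x\,\ov x\,d.\,\tau(\ov M\,d)$ has type
\[\Pi\vec x::A.\ \neg(A^2x^0)\to\neg(B^2M^0).\]
The type $P^2L^0$ of $c$ reduces to the negation of this type.

Case $(app)$: Declare $f:\Pi\vec x::A.\ \neg(A^2x^0)\to\neg(B^2(M^0\vec x))$, and fill the three places after $f$ with $\vec N$. By Lemma \ref{trans}(1), $c$ has type $([\vec N/\vec x]B^2)(M^0\vec N)$, so $f\,\vec N\,\ov N\,c:o$. The type of the abstraction over $f$ is convertible to $P^2M^0$, so $\ov M$ can be applied to it.

Case $(pair)$: The type of $c$ reduces to
\[\neg(A^2M^0)\to\neg\big(([M/x]B)^2N^0\big)\to o,\]
so $c\,\ov M\ \ov N:o$.

Cases $(\pi1)$, $(\pi2)$: The type $R^2M^0$ reduces to
\[\neg\big(A^2(\pi_1M)^0\big)\to\neg\big(([\pi_1M/x]B)^2(\pi_2M)^0\big)\to o.\]
Declare $a_1$ and $a_2$ with these two negations. Then $a_i\,c:o$.

Case $(\preceq)$: By Lemma \ref{trans}(3), $A^2M^0\simeq B^2M^0$, so the same instance works.
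\end{proof}

The \emph{call tree} of a skeleton has one child for each argument of $\tau$ in its call, and is a leaf if there is no call. Let $\|C\|\leq\infty$ be its number of nodes.

A \emph{stack} $E$ is a finite list of terms and projections $\pi_i$. We write $M\cdot E$ for the result of applying them to $M$ in order, and $\alpha(E)$ for the sum of $\mu(N)$ over the terms $N$ in $E$. Define skeletons by
\[K_\emptyset:=\bu,\quad K_{N,E}:=\lambda f.\,\tau(f\,\bu\,\bu\,\bu\,\cl N\,K_E),\quad K_{\pi_i,E}:=\lambda a_1a_2.\,\tau(a_i\,K_E).\]

\begin{lemma}\label{count}
$\mu(M\cdot E)\leq\|\cl MK_E\|+\alpha(E)$. In particular, $\mu(M)\leq\|\cl M\,\bu\|$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite, and use induction on $\|\cl MK_E\|$.

Case (1): $M$ is a variable or a sort. Then $\mu(M\cdot E)=\alpha(E)$.

Case (2): $M\equiv M_1N$. The children are $\cl N\,\bu$ and $\cl{M_1}K_{N,E}$. So
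\[\mu(M\cdot E)\leq\|\cl{M_1}K_{N,E}\|+\mu(N)+\alpha(E)\quad\text{and}\quad\mu(N)\leq\|\cl N\,\bu\|.\]

Case (3): $M\equiv\pi_iM_1$. Use the only child, $\cl{M_1}K_{\pi_i,E}$.

Case (4): $M\equiv\lambda x{:}A.M_1$ and $E=N,E'$. The first child is $\cl A\,\bu$. From the third child, two further calls lead to $\cl{[N/x]M_1}K_{E'}$. So it suffices to show
\[\mu(M\cdot E)\leq1+\mu(A)+\mu(N)+\mu([N/x]M_1\cdot E').\]
Before the head redex is contracted (if it ever is), at most $\mu(A)+\mu(N)$ steps take place in $A$ and $N$. The steps in $M_1$ and $E'$, and all steps after the contraction, can be reproduced in a single reduction sequence from $[N/x]M_1\cdot E'$.

Case (5): $M\equiv\langle M_1,M_2\rangle_R$ and $E=\pi_i,E'$. In the same way,
\[\mu(M\cdot E)\leq1+\mu(R)+\mu(M_{3-i})+\mu(M_i\cdot E').\]
Here $\cl R\,\bu$ and $\cl{M_{3-i}}\,\bu$ are children, and the fourth child calls $\cl{M_i}K_{E'}$.

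Case (6): Otherwise $M$ is a $\Pi$-type, a $\Sigma$-type, an abstraction or a pair, and no reduct of it forms a redex with $E$. Then $\mu(M\cdot E)$ is $\alpha(E)$ plus the sum of $\mu(N)$ over the immediate subterms $N$ of $M$. Each such $\cl N\,\bu$ is a child.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the instance of $\ov M$ from Lemma \ref{real}, apply it to a dummy, and substitute dummies for the variables of $\Gamma^+$. We obtain an instance $C$ of $\cl M\,\bu$ with $\Theta\vdash C:o$ in $\Sy^\tau$. Now translate a second time:
\[\Delta:=\Gamma_0,\Theta^\circ,\qquad M^\sharp:=\tau(C)^0\equiv q\,C^0\,\pr(C)\,v.\]
Lemma \ref{trans}(4) gives $\Delta\vdash M^\sharp:o$, and all the constructions are effective.

Suppose that $\Delta\vdash_r M^\sharp:T$ has a derivation of height $h$. It has a proper subderivation for $\pr(C)$. A sequence of $d$ calls from $\cl M\,\bu$ lifts to a sequence of $d$ calls from $C$, so $d<h$ by Lemma \ref{descent}. Each node of the call tree has at most four children. Hence $\|\cl M\,\bu\|\leq4^h$, and Lemma \ref{count} gives $\mu(M)\leq4^h$.
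\end{proof}

\section{Existence of reductive derivations}\label{secup}
\quad We turn to the converse. To type a term reductively, we must type both its subterms and their types. We make this recursion well-founded by storing the types inside the term.

\subsection{Preliminaries}
\begin{definition}
\emph{Marked terms} are given by
\begin{align*}
m,n,a,b::={}&s\mid Qx{:}a.b\mid\{m\}_b\mid\{x\}_b\mid\{\lambda x{:}a.m\}_b\mid\{m\,n\}_b\\
&\mid\{\langle m,n\rangle_{\Sigma x:a.a'}\}_b\mid\{\pi_im\}_b.
\end{align*}
We regard a marked term as an ordinary term by reading $\{N\}_b$ as $(\lambda u{:}b.u)N$. Its \emph{erasure} $|m|$ is obtained by deleting all braces and their subscripts.
\end{definition}

Marked terms are closed under substitution, $|[n/x]m|\equiv[|n|/x]|m|$, and $m\red|m|$. If $\{N\}_b$ is well typed, then $b$ is a type and $N:b$.

\begin{lemma}\label{mark}
\begin{enumerate}
\item If $|m|\red N$, then $m\red n$ for a marked term $n$ with $|n|\equiv N$.
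\item If $M$ is well typed in $\Gamma$, then $M\equiv|m|$ for a marked term $m$ that is well typed in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): For each step, remove the braces around the abstraction or pair concerned, which is a reduction, and then contract the redex.

(2): We prove the following by induction on a derivation of $\Gamma\vdash M:A$. If $\Delta$ is a valid context of marked terms with erasure $\Gamma$, then $\Delta\vdash m:a$ for some marked $m,a$ with erasures $M,A$.

Marked terms with the same erasure are convertible. If the erasure is a sort or begins with $Q$, we may remove the outer braces by subject reduction. With these remarks, the axioms, $(weak)$ and $(\preceq)$ are immediate. For $(var)$, take $\{x\}_a$, where $\Delta$ declares $x{:}a$. For $(Q)$, first obtain $a$, and then $b$ in $\Delta,x{:}a$.

For $(\lambda)$, the second premise gives a type $\Pi x{:}a.b$. The first then gives $m:b$ in $\Delta,x{:}a$, and we take $\{\lambda x{:}a.m\}_{\Pi x:a.b}$. For $(app)$, we obtain $m:\Pi x{:}a.b$ and $n:a$, and take $\{m\,n\}_{[n/x]b}$. For $(pair)$, the third premise gives $\Sigma x{:}a.b$, which serves as both annotation and mark. For the projections of $m:\Sigma x{:}a.b$, take $m_1:=\{\pi_1m\}_a$ and $\{\pi_2m\}_{[m_1/x]b}$.

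Applying this to the declarations of $\Gamma$ in turn shows that a suitable $\Delta$ exists. Narrowing takes us from $\Delta$ back to $\Gamma$.
\end{proof}

\subsection{Proofs}
\begin{theorem}\label{upper}
Let $\Sy$ be $CC$ or $ECC$, and assume $SN(\Sy)$. If $\Gamma\vdash M:A$, then $\Gamma\vdash_r M:A'$ for a normal $A'\preceq A$.
\end{theorem}

\begin{proof}
Call $B$ an \emph{$r$-type} in $\Gamma$ if $\Gamma\vdash_r B:s$ for some $s$. Call $\Gamma$ \emph{$r$-valid} if each declared type is an $r$-type in the preceding context. In such a context the axioms and declarations are reductively derivable. If $A$ is an $r$-type in $\Gamma$ and $B$ is one in $\Gamma,x{:}A$, then $Qx{:}A.B$ is an $r$-type in $\Gamma$.

Order the well-typed marked terms lexicographically by $\mu(m)$ and then by size. Proper marked subterms of $m$, and their marked reducts, are smaller than $m$. We prove by induction on $m$:
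\begin{quote}
If $\Gamma$ is $r$-valid and $m$ is well typed in $\Gamma$, then $\Gamma\vdash_r|m|:T$ for a normal $T$ which is $\Box$ or an $r$-type.
\end{quote}
If $m$ is a $\Gamma$-type, then such a $T$ is a sort by Lemma \ref{princ}, so $|m|$ is an $r$-type.

First we draw a consequence from the induction hypothesis.
\begin{quote}
$(\ddagger)$ Let $\Gamma'$ be $r$-valid, and let $b$ be a marked $\Gamma'$-type smaller than $m$, with $|b|$ normal. Then every normal $\Gamma'$-type $B\preceq|b|$ is an $r$-type in $\Gamma'$.
\end{quote}
We argue by induction on $B$. If $B\equiv|b|$, use the main induction hypothesis. If $B$ is a sort, use an axiom. Otherwise $B\equiv Qx{:}B_1.B_2$, and $b$ without its outer braces is $Qx{:}b_1.b_2$, with $B_i\preceq|b_i|$. Then $B_1$ is an $r$-type, so $\Gamma',x{:}B_1$ is $r$-valid. By narrowing, $b_2$ is a type in this context. Hence $B_2$ is an $r$-type there, and $(\ddagger)$ follows.

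If $m$ is a sort, the assertion is clear. If $m$ is $Qx{:}a.b$, or $\{n\}_b$ with $n$ a marked term, it follows from the induction hypothesis. In the remaining cases $m\equiv\{N\}_b$, and we first derive some reductive type $T_0$ for $|m|$.

Case (1): $N$ is a variable. Use its declaration.

Case (2): $N\equiv\lambda x{:}a.n$. The context $\Gamma,x{:}|a|$ is $r$-valid, and in it the induction hypothesis gives $|n|$ a type $B$. This is not $\Box$, since $N$ is well typed. So $\Pi x{:}|a|.B$ is an $r$-type, and $(\lambda)$ applies.

Case (3): $N\equiv n_1n_2$. By generation and subject reduction, $|n_1|:\Pi x{:}A.B$ and $|n_2|:A$ for some $A,B$. Let $T_1,T_2$ be their normal reductive types. By Lemma \ref{princ}, $T_1\equiv\Pi x{:}A'.B'$ with $A'\simeq A$, and $T_2\preceq A'$. In $CC$ this means $T_2\equiv A'$, as both are normal. So the application rule applies.

Case (4): $N$ is a pair. The induction hypothesis, for the components and for the two parts of the annotation, gives the premises of the rule. Lemma \ref{princ} gives its side conditions.

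Case (5): $N\equiv\pi_in$. The normal reductive type of $|n|$ lies below a $\Sigma$-type, so it begins with $\Sigma$, and the projection rule applies.

In all five cases $\Gamma\vdash|m|:b$, so $T_0\preceq b$ by Lemma \ref{princ}. Let $T$ be the normal form of the $\Gamma$-type $T_0$. By Lemma \ref{mark}(1), $b$ reduces to a marked $b'$ with $|b'|$ normal. It is smaller than $m$, and $T\preceq|b'|$. By $(\ddagger)$, $T$ is an $r$-type, and $(red)$ gives $\Gamma\vdash_r|m|:T$. This finishes the induction.

By Lemma \ref{mark}(2) and induction on its length, every valid context is $r$-valid. The theorem now follows from Lemmas \ref{mark}(2) and \ref{princ}.
\end{proof}

\section{Proofs of equivalence and unprovability}
\quad We code derivations with the steps of their side conditions written out. Then being a derivation is decidable, and $EP(\Sy)$ and $SN(\Sy)$ are $\Pi^0_2$ sentences. The \emph{size} of a derivation is the length of its code.

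\begin{theorem}\label{main}
Let $\Sy$ be $CC$ or $ECC$, with the reductive system of Definition \ref{defr}. $PA$ proves that the following are equivalent:
\begin{enumerate}
\item $SN(\Sy)$;
\item $EP(\Sy)$;
\item every term that is well typed in a context has some reductive type in that context.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives $(1)\Rightarrow(2)$, the implication $(2)\Rightarrow(3)$ is trivial, and Theorem \ref{lower} gives $(3)\Rightarrow(1)$. Their proofs, including the elementary facts quoted, concern finite syntactic objects. They use induction only for arithmetical statements, along $\omega$ or $\omega^2$. So they can be carried out in $PA$.
\end{proof}

Let $Nat:=\Pi X{:}*.(X\to X)\to X\to X$, with Church numerals $\underline n$. A function $f$ is \emph{definable} in $\Sy$ if some closed $F:Nat\to Nat$ satisfies $F\,\underline n\simeq\underline{f(n)}$ for all $n$. We use three known results.
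\begin{itemize}
\item $SN(CC)$ and $SN(ECC)$ are true \cite{Barendregt,Luo}.
\item Every provably total recursive function of higher-order arithmetic $PA_\omega$ is definable in $F_\omega$ \cite{Girard}, and hence in $CC$ and $ECC$.
\item A contradiction in Zermelo set theory $Z$ can be translated syntactically into a closed term of type $\Pi X{:}*.X$ in Miquel's system $\lambda Z$, which is a subsystem of $ECC$ \cite{Miquel}.
\end{itemize}
The next statement is made in $ZF$, which proves that $PA_\omega$ and $Z$ are sound for arithmetic.

\begin{cor}\label{indep}
$EP(CC)$ and $EP(ECC)$ are true. $PA_\omega$ does not prove $EP(CC)$. Over $PA$, $EP(ECC)$ implies the consistency of $Z$, so $Z$ does not prove $EP(ECC)$.
\end{cor}

\begin{proof}
Truth follows from Theorem \ref{main}.

Suppose that $PA_\omega$ proves $EP(CC)$. Then it proves $SN(CC)$. Enumerate the closed terms $F_n:Nat\to Nat$ of $CC$ by their derivations. Let $g(n):=m+1$ if the normal form of $F_n\,\underline n$ is $\underline m$, and $g(n):=0$ if it is not a numeral. Then $g$ is provably total, so some $F_n$ defines it. This gives $g(n)=g(n)+1$, a contradiction.

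Next, argue in $PA$ and assume $EP(ECC)$. Then $SN(ECC)$ holds. By generation, no closed normal term has type $\Pi X{:}*.X$, so no closed term does. By Miquel's translation, $Z$ is consistent. The last assertion follows from G\"odel's second incompleteness theorem.
\end{proof}

\begin{cor}\label{speed}
Let $\Sy$ be $CC$ or $ECC$, and let $f$ be definable in $\Sy$; for example, let $f$ be any provably total recursive function of $PA_\omega$. There are infinitely many derivations $\delta$ in $\Sy$ such that every reductive derivation with the same context and subject has height greater than $f(\mathrm{size}(\delta))$.
\end{cor}

\begin{proof}
Definable functions are closed under composition and primitive recursion, so we may assume that $f$ is monotone. The construction of Theorem \ref{lower} is provably total in $PA$. So a monotone definable function $t$ bounds the size of its output in terms of the size of its input. Let $F$ define
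\[g(n):=4^{f(t(2^n))+n+1}.\]
In the context $X:*,\ z:X$, put $I:=\lambda x{:}X.x$ and $M_n:=F\,\underline n\,X\,I\,z$. This term has a derivation of size polynomial in $n$, hence at most $2^n$ for large $n$. The resulting derivation $\delta_n$ for $M_n^\sharp$ then has size at most $t(2^n)$.

Since $M_n$ reduces to $I(I(\cdots z))$ with $g(n)$ copies of $I$, we have $\mu(M_n)\geq g(n)$. By Theorem \ref{lower}, every reductive derivation for $M_n^\sharp$ has height greater than $f(\mathrm{size}(\delta_n))+n$. Such derivations exist by Corollary \ref{indep}, so infinitely many of the $\delta_n$ are distinct.
\end{proof}

Finally, we combine the theorem with the familiar observation that subject reduction for the reductive system would give expansion postponement.

\begin{cor}\label{sr}
The following statement about $CC^r$ is equivalent to $SN(CC)$ over $PA$, and so is unprovable in $PA_\omega$: if $\Gamma\vdash_r M:A$ and $M\red M'$, then $M'$ has a reductive type in $\Gamma$.
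\end{cor}

\begin{proof}
It follows from $EP(CC)$ by Lemma \ref{princ} and subject reduction for $CC$. Conversely, assume it, and prove $EP(CC)$ by induction on derivations. For every rule except $(\lambda)$, it suffices to reduce the types of the premises to sorts, products or common reducts, as the rule requires.

For $(\lambda)$, we have $\Gamma,x{:}A\vdash_r M:B'$ with $B'\simeq B$, and $\Pi x{:}A.B$ has a reductive type. Let $B''$ be a common reduct of $B$ and $B'$. By the assumption, $\Pi x{:}A.B''$ has a reductive type, which must be a sort. Now apply $(red)$ and $(\lambda)$.
\end{proof}

\end{document}
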